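# Limit Actions in Discounted Bayesian Control of a Nonlinear Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent controls a regression process with unknown parameters so as to maximize expected discounted reward. Suppose that the action set is compact and that the one-period reward is bounded and continuous in the action. We give a short proof that, under any optimal policy, almost surely every limit point of the actions maximizes the one-period reward for the limit belief. If the action set is also convex and the reward is strictly concave in the action, the actions converge; this is a theorem of Kiefer and Nyarko. The proof compares the optimal policy with a permanent switch to a fixed action and applies Lévy's martingale theorem. It uses no dynamic programming, no measurable selection and no continuity in beliefs.

## 1. Introduction

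A seller who does not know the demand curve has two uses for a price: it earns revenue today, and it produces an observation that may improve tomorrow's decision. The best price therefore need not maximize current expected profit. One expects the discrepancy to fade, since an agent who discounts the future will not go on paying for ever smaller amounts of information.

Kiefer and Nyarko (1989a), hereafter KN, make this precise for an agent who chooses $x$ and observes $y=g(x,\beta)+\varepsilon$, without knowing $\beta$ or the parameters of the error distribution. Their main result, Theorem 5.1, concerns a compact convex action set and a bounded continuous reward that is strictly concave in the action. It says that optimal actions converge almost surely to the maximizer of the one-period reward for the limit belief. Their proof constructs a continuous value function, takes limits in the functional equation, argues that the limit action is uninformative, and appeals to Blackwell's comparison of experiments.

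This paper proves the theorem directly. We evaluate the actions of all dates by one random function, the reward under the limit belief. For a fixed action $a$ and a fixed open set $B$ of actions, a single random variable $Z$ then bounds from below the gain from switching permanently to $a$ when the policy is about to act in $B$. Because $Z$ does not depend on the date, Lévy's theorem shows at once that $B$ is eventually abandoned when $Z>0$. Countably many pairs $(a,B)$ exclude every action that fails to maximize the limit reward.

Dynamic programming treatments of related models are given by Easley and Kiefer (1988) and Kiefer and Nyarko (1989b). Aghion, Bolton, Harris and Jullien (1991) study limit beliefs and actions in a general experimentation problem. For the Gaussian linear model, Kaji, Kandori and Yamamoto (2026, Lemma C.3) use a comparison with the full-information reward to identify the limit action when learning is complete at a regular parameter.

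The closest work is by Rosenberg, Solan and Vieille, from whom we take the idea of testing optimality against the repetition of one action forever. It offers two routes to results of this kind.

- Rosenberg, Solan and Vieille (2009, Proposition 2.1) show that limit actions are best replies to limit beliefs in games with informational externalities. We rely on the recasting of their proof by Mossel, Mueller-Frank, Sly and Tamuz (2018, Theorem 6 and Appendix E), for compact action and state spaces and a continuous utility. It forms the random sets of $\epsilon$-optimal and $3\epsilon$-suboptimal actions. It then uses martingale convergence, with a second tolerance, to show that the agent eventually ranks these sets with high confidence.
- Rosenberg, Solan and Vieille (2010, Theorem 2.1) bound the expected total loss from experimentation. They switch to a myopically best action, which must be selected measurably, and derive a recursive inequality for continuation rewards, which they sum over dates. To reach the KN theorem from this bound, one must still transfer near-optimality for current beliefs to optimality for the limit belief, for instance by uniform convergence of the reward functions.

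Our contribution is the shorter argument that $Z$ makes possible. Since $a$ and $B$ are deterministic, there are no random sets, selections or error tolerances. Since the limit belief is used from the start, there is no recursion and no limit to take in the reward. We do not recover the quantitative bound of the 2010 paper.

## 2. The Control Problem: Beliefs, Policies and Rewards

Let the action space $X$ be a nonempty compact subset of $\mathbb R^k$, and let the parameter space be $\Theta=\mathbb R^m\times\mathbb R^h$. On a probability space $(\Omega,\mathcal F,P)$, the parameter $\theta=(\beta,\xi)$ has prior distribution $\mu_0$. Given $\theta$, the shocks $\varepsilon_1,\varepsilon_2,\dots$ are independent with common distribution $p(\cdot\mid\xi)$. At date $t\ge1$ the agent chooses $x_t\in X$ and observes

$$y_t=g(x_t,\beta)+\varepsilon_t. \tag{2.1}$$

The function $g$ and the kernel $p$ are Borel.

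A *policy* $\pi$ is a sequence of Borel rules $x_t=\pi_t(y_1,\dots,y_{t-1})$. KN also allow past actions and posteriors as arguments. For a fixed prior this gives the same class, since these are themselves Borel functions of past observations. All policies are run on the same $\theta$ and the same shocks.

Given a policy, let $\mathcal F_n=\sigma(y_1,\dots,y_n)$, with $\mathcal F_0$ trivial, and let $\mathcal F_\infty=\sigma(y_1,y_2,\dots)$. Thus $x_t$ is $\mathcal F_{t-1}$-measurable. For $0\le n\le\infty$, the *posterior* $\mu_n$ is a regular conditional distribution of $\theta$ given $\mathcal F_n$.

For a Borel utility function $u(x,y)$, define the reward at a known parameter and the reward at a belief $\mu$ by

$$R(x,\theta)=\int u\big(x,g(x,\beta)+\varepsilon\big)\,p(d\varepsilon\mid\xi),\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta). \tag{2.2}$$

**Standing assumption.** The reward $r$ is well defined and bounded, and $r(\cdot,\mu)$ is continuous on $X$ for each $\mu$.

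Taking $\mu$ to be a point mass shows that the Borel function $R$ is bounded too. KN's hypotheses imply the standing assumption. We do not need their moment conditions or the continuity of the Bayes operator.

With discount factor $\delta\in[0,1)$, the value of a policy is

$$V_\pi=E\sum_{t\ge1}\delta^{t-1}r(x_t,\mu_{t-1}). \tag{2.3}$$

For $\delta>0$, a policy is *optimal* if it maximizes (2.3) for the given prior. For $\delta=0$, (2.3) ignores all dates after the first, so we require as usual that $x_t$ maximize $r(\cdot,\mu_{t-1})$ almost surely at every date. This is what KN's functional equation requires in that case. Their optimal policies are therefore optimal in our sense for every $\delta$. The existence of an optimal policy is a separate theorem of KN, which we neither use nor reprove. Our results hold for every optimal policy, stationary or not.

We use the defining property of conditional distributions in its standard disintegration form (Kallenberg (2002, Theorems 6.3 and 6.4)): if $0\le n\le\infty$ and $z$ is an $\mathcal F_n$-measurable random action, then

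$$E[R(z,\theta)\mid\mathcal F_n]=r(z,\mu_n)\quad\text{a.s.} \tag{2.4}$$

In particular, every policy satisfies

$$V_\pi=E\sum_{t\ge1}\delta^{t-1}R(x_t,\theta). \tag{2.5}$$

## 3. A Necessary Condition for an Optimal Policy

An optimizing agent cannot gain by switching to a fixed action forever. We express this in terms of the random continuous function

$$\rho(x)=r(x,\mu_\infty).$$

**Theorem 3.1:** *Under an optimal policy, for every date $t$, action $a\in X$ and event $C\in\mathcal F_{t-1}$,*

$$E\Big[1_C\Big(\rho(a)-(1-\delta)\sum_{j\ge0}\delta^j\rho(x_{t+j})\Big)\Big]\le0. \tag{3.1}$$

**Proof:** Let $\pi$ be the optimal policy. The symbols $x_s$, $\mathcal F_n$ and $\rho$ always refer to $\pi$. Let $\pi'$ follow $\pi$, except that on $C$ it chooses $a$ at every date $s\ge t$. This is a policy because $C$ is determined by $y_1,\dots,y_{t-1}$. By (2.5), and then by (2.4) with $n=\infty$,

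$$V_{\pi'}-V_\pi=\sum_{s\ge t}\delta^{s-1}E\big[1_C\big(R(a,\theta)-R(x_s,\theta)\big)\big]=\sum_{s\ge t}\delta^{s-1}E\big[1_C\big(\rho(a)-\rho(x_s)\big)\big].$$

If $\delta>0$, this is nonpositive, and multiplying by $(1-\delta)/\delta^{t-1}$ gives (3.1).

If $\delta=0$, then (2.4) with $n=\infty$ and $n=t-1$ shows that the left side of (3.1) equals $E[1_C(r(a,\mu_{t-1})-r(x_t,\mu_{t-1}))]$, which is nonpositive. ∎

## 4. Convergence of the Posterior Process

Here we justify calling $\mu_\infty$ the limit belief. The only martingale result in this paper is *Lévy's upward theorem* (Williams (1991, Theorem 14.2)): for every integrable random variable $Y$,

$$E[Y\mid\mathcal F_n]\longrightarrow E[Y\mid\mathcal F_\infty]\quad\text{a.s.} \tag{4.1}$$

The following is KN's Theorem 4.1, with a standard proof.

**Theorem 4.1:** *Under any policy, $\mu_n\to\mu_\infty$ weakly, almost surely.*

**Proof:** Let $\mathcal U$ consist of the finite unions of sets from a countable base of $\Theta$. By (4.1), almost surely $\mu_n(U)\to\mu_\infty(U)$ for all $U\in\mathcal U$. Every open set $G$ is an increasing union of sets $U_i\in\mathcal U$, so on the same event

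$$\liminf_n\mu_n(G)\ge\sup_i\mu_\infty(U_i)=\mu_\infty(G).$$

This inequality for all open $G$ is equivalent to weak convergence (Billingsley (1968, Theorem 2.1)). ∎

The limit is random and need not be concentrated at the true parameter. Theorem 4.1 serves only to identify it; the argument about actions below uses just (3.1) and (4.1).

## 5. Optimal Policies and Their Limit Actions

We now prove the main theorem. Part (b) is KN's Theorem 5.1.

**Theorem 5.1:** *Let $X$ be compact, let $r$ be bounded and continuous in the action, and let $0\le\delta<1$. Under any optimal policy the following hold almost surely.*

*(a) Every limit point of $(x_t)$ maximizes $r(\cdot,\mu_\infty)$ over $X$.*

*(b) If $r(\cdot,\mu_\infty)$ has only one maximizer, as it does when $X$ is convex and $r$ is strictly concave in the action, then $\bar x=\lim_t x_t$ exists and equals that maximizer. In particular, $\bar x$ is uniquely determined by $\mu_\infty$.*

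**Proof:** Let $D$ be a countable dense subset of $X$, and let $\mathcal B$ be a countable base of nonempty relatively open subsets of $X$. For $a\in D$ and $B\in\mathcal B$, put

$$Z=Z_{a,B}=\rho(a)-(1-\delta)\sup_B\rho-\delta\sup_X\rho. \tag{5.1}$$

By continuity both suprema can be restricted to points of $D$, so $Z$ is a bounded $\mathcal F_\infty$-measurable random variable.

Fix $t$ and consider the event

$$C=\{x_t\in B,\ E[Z\mid\mathcal F_{t-1}]>0\}\in\mathcal F_{t-1}.$$

On $C$ we have $\rho(x_t)\le\sup_B\rho$ and $\rho(x_{t+j})\le\sup_X\rho$ for $j\ge1$. Hence (3.1) gives

$$0\ge E[1_CZ]=E\big[1_C\,E[Z\mid\mathcal F_{t-1}]\big],$$

which forces $P(C)=0$. This holds for every $t$, and $E[Z\mid\mathcal F_{t-1}]\to Z$ almost surely by (4.1). Since there are countably many pairs $(a,B)$, outside a single null set we have, for all of them,

$$Z_{a,B}>0\quad\Longrightarrow\quad x_t\in B\text{ for only finitely many }t. \tag{5.2}$$

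Fix a path outside this null set, and let $x$ be any action with $\rho(x)<\sup_X\rho$. By continuity, $x$ lies in some $B\in\mathcal B$ with $\sup_B\rho<\sup_X\rho$. Since $\delta<1$,

$$(1-\delta)\sup_B\rho+\delta\sup_X\rho<\sup_X\rho=\sup_D\rho,$$

so $Z_{a,B}>0$ for some $a\in D$. By (5.2), $x$ is not a limit point of $(x_t)$. This proves (a).

Part (b) follows because a sequence in a compact set with only one limit point converges to it. ∎

KN list concavity among their standing assumptions, but invoke strict concavity in the proof of their Theorem 5.1. Some such condition is needed for (b). To see this, take $X=[0,1]$, $u\equiv0$ and $y_t=\beta+\varepsilon_t$, with $\beta$ and the shocks independent standard normal. The reward is concave and every policy is optimal, including the one that alternates between $0$ and $1$. That policy is even stationary, since the posterior variance $1/(n+1)$ reveals the date. Under concavity alone, or with no concavity at all, part (a) still applies.

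## 6. Conclusion

With a compact action set and a bounded reward that is continuous in the action, the long-run behavior of a discounting Bayesian optimizer follows from one restriction: a permanent switch to a fixed action must not pay. Written in terms of the limit belief, this restriction and Lévy's theorem almost surely exclude every limit point that is not one-period optimal. Strict concavity on a convex action set then gives the convergence theorem of Kiefer and Nyarko. The argument does not address whether the limit belief is concentrated at the true parameter.

## References

Aghion, P., P. Bolton, C. Harris and B. Jullien (1991), "Optimal Learning by Experimentation," *Review of Economic Studies* 58, 621–654.

Billingsley, P. (1968), *Convergence of Probability Measures*, Wiley.

Easley, D. and N. M. Kiefer (1988), "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56, 1045–1064.

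Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Kallenberg, O. (2002), *Foundations of Modern Probability*, 2nd ed., Springer.

Kiefer, N. M. and Y. Nyarko (1989a), "Optimal Bayesian Control of a Nonlinear Regression Process with Unknown Parameters," in A. Blaquière (ed.), *Modeling and Control of Systems*, Springer. (The copy consulted lacks its title page; the attribution and publication details are from memory.)

Kiefer, N. M. and Y. Nyarko (1989b), "Optimal Control of an Unknown Linear Process with Learning," *International Economic Review* 30, 571–586.

Mossel, E., M. Mueller-Frank, A. Sly and O. Tamuz (2018), "Social Learning Equilibria," arXiv:1207.5895, version of February 2018.

Rosenberg, D., E. Solan and N. Vieille (2009), "Informational Externalities and Emergence of Consensus," *Games and Economic Behavior* 66, 979–994.

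Rosenberg, D., E. Solan and N. Vieille (2010), "On the Optimal Amount of Experimentation in Sequential Decision Problems," *Statistics & Probability Letters* 80; arXiv:0907.2002.

Williams, D. (1991), *Probability with Martingales*, Cambridge University Press.
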